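\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\AG}{\mathrm{AG}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}

\begin{document}
\title{Redundancy of Design-Based Storage Codes and Hamada's Conjecture for Quaternary Hyperplanes in Large Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A systematic binary code attains the dual-distance bound on the service rate of each object when the supports of its minimum-weight dual codewords form a 2-design. Hamming codes of length $n$ reach rate $3$ in this way with $\log_2(n+1)$ parity servers. We study what this design condition costs at higher rates. At any fixed rate above $3$ it requires $\Omega(\log^2 n)$ parity servers, and our constant is best possible at infinitely many limiting rates. At rate $5$ we obtain an exact result. For all sufficiently large $m$, a binary code that satisfies the condition, has rate at least $5$, and uses at most $m^2+1$ parity servers has length at most $(4^m-1)/3$. Only the code whose checks are the hyperplanes of $\PG(m-1,4)$ attains this length. The underlying theorem on designs and its affine counterpart prove Hamada's 1973 conjecture, including uniqueness, for the point--hyperplane designs of projective and affine spaces over $\F_4$ in all sufficiently large dimensions.
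\end{abstract}

\section{Introduction}
A coded storage system can serve a popular object from many groups of servers at once. The \emph{service rate region} (SRR) records the demands that such a system supports, and a basic design problem is to support given demands with few servers~\cite{Aktas}. Ly and Soljanin~\cite{LS} showed that an object stored with a systematic binary code of length $n$ and dual distance $d^\perp>1$ can be served at rate at most $1+(n-1)/(d^\perp-1)$. They proved equality when the minimum-weight dual codewords support a 2-design. Later work extended this connection to other code families and to aggregate rates~\cite{CYB,YCB}. Hamming codes satisfy the design condition with logarithmic redundancy, but their service rate is $3$ at every length. We ask how much redundancy the condition requires at higher rates, and which codes then take the place of Hamming codes.

The redundancy is at least the binary rank of the design. Ranks of designs also govern the redundancy of majority-logic decodable codes~\cite{Rudolph}. In that setting Hamada~\cite{Hamada} conjectured that a design of points and subspaces of a finite geometry in characteristic $p$ has the smallest $p$-rank among designs with its parameters, and is the only design of that rank. The classical proved cases are hyperplanes over $\F_2$~\cite{HO}, lines of binary projective and ternary affine spaces~\cite{DHV}, and planes of binary affine spaces~\cite{Teirlinck}. Uniqueness fails for some infinite families~\cite{JT}. It also fails for the hyperplanes of $\AG(3,4)$, where two other designs have the classical rank $16$~\cite{HLT,TonchevEmb}. Tonchev~\cite{Tonchev99} proved a variant for complements of hyperplanes over every $\F_q$, in which the nonzero incidence entries may be chosen freely. That variant concerns a dimension of order $\log n$, whereas the binary rank of quaternary hyperplanes has order $\log^2 n$.

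Two more recent results are close to ours. For designs with blocks of size four and index one, Kothari and Manohar~\cite{KM} bounded the \emph{corank} by $O(\log^2 n)$, which is the order that Hamada's conjecture predicts. For simple designs of fixed block density below $1/2$, the approximate duality theorem of Doron and Goodman~\cite{DG} gives rank $\Omega((\log n)^{1+c})$ for some $c>0$, since such incidence matrices have no large constant submatrices.

We prove a rank bound of order $\log^2 n$ with an explicit constant. We then settle Hamada's conjecture for hyperplanes over $\F_4$ in large dimension. To our knowledge, these are the first infinite families over a field of non-prime order for which it has been proved. In particular, the exceptions in $\AG(3,4)$ do not extend to an infinite family of quaternary hyperplane designs.

Section~II formulates the problem and lists the results. Section~III proves the general bound. Section~IV states the exact theorems and shows that low rank forces many four-point correlations. Section~V builds a projective space from these correlations, and Section~VI completes the proofs. Section~VII concludes.

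\section{Problem Statement}
\subsection{Preliminaries and Notation}
Logarithms are binary unless a base is shown, and $h_2$ is the binary entropy function. Put $\theta_m=(4^m-1)/3$, the number of points of $\PG(m-1,4)$. For $b\in\F_4$, write $\bar b=b^2$ and $\Tr b=b+\bar b$.

A $2$-$(n,w,\kappa)$ \emph{design} is a family of $w$-subsets (blocks) of an $n$-set in which every pair of points lies in exactly $\kappa\ge1$ blocks. We assume $2\le w<n$ and allow repeated blocks. A \emph{multiple} of a design repeats every block equally often. The \emph{rank} of a design is the rank of its incidence matrix over $\F_2$. By Mann's inequality~\cite{Mann}, no block of a design with $b$ blocks is repeated more than $b/n$ times.

Let $\cH$ be the $\F_2$-span of the functions $a\mapsto\langle\xi,a\rangle^3$ on $\F_4^m$, where $\langle\xi,a\rangle=\sum_i\xi_ia_i$. Its members are the Hermitian forms. We also regard them as binary functions on $\PG(m-1,4)$.

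\begin{lemma}[see, e.g., \cite{BC}]\label{lem:herm}
The space $\cH$ has dimension $m^2$. A form of rank $j$ equals $a_1^3+\dots+a_j^3$ in suitable coordinates, and it takes the value $1$ on a fraction $(1-(-2)^{-j})/2$ of $\F_4^m$.
\end{lemma}

For $j=1,2,3$ these fractions are $3/4$, $3/8$ and $9/16$. All later ones lie strictly between $3/8$ and $9/16$. Let $e_\xi=1+\langle\xi,\cdot\rangle^3$ be the indicator of a hyperplane. The sum of $e_\xi$ over the five points $\xi$ of a line is $1$, so these indicators span $\cH^+=\cH\oplus\langle1\rangle$. They are its words of minimum weight. The point--hyperplane designs of $\PG(m-1,4)$ and $\AG(m-1,4)$ have ranks $m^2+1$ and $m^2$, respectively~\cite{AK}.

\subsection{Service Rates and the Design Condition}
A binary $[n,k]$ code $\mathcal C$ stores $k$ objects on $n$ servers of unit capacity. Requests for an object may be split among the sets of servers from which it can be recovered. The largest rate at which object $\ell$ can be served is denoted $\lambda_\ell^{\max}$.

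We say that $\mathcal C$ satisfies the \emph{design condition} if the supports of the minimum-weight words of $\mathcal C^\perp$ form a $2$-$(n,w,\kappa)$ design. In that case, with a systematic generator matrix, every $\lambda_\ell^{\max}$ equals
\begin{equation}\label{eq:rate}
\lambda=1+\frac{n-1}{w-1}
\end{equation}
by~\cite[Cor.~1]{LS}. We call \eqref{eq:rate} the \emph{service rate} of any $2$-$(n,w,\kappa)$ design. The number $n-k$ of parity servers is at least the rank of the design, so it suffices to bound ranks.

\subsection{Summary of Contributions}
\begin{enumerate}
\item We bound the rank of designs with service rate $\lambda>3$ and $n\ge8\lambda$ (Theorem~\ref{thm:general}). The bound is asymptotically attained as $\lambda\to3+2/(2^j-1)$, for every $j\ge1$ (Remark~\ref{rem:sharp}).
\item For large $m$, we determine the least rank of a design with $\lambda\ge5$ and $n\ge\theta_m$, and all designs that attain it (Theorem~\ref{thm:proj}). Neither the block size nor the index is prescribed.
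\item For large $m$, we prove the corresponding result for designs with the parameters of the hyperplanes of $\AG(m-1,4)$, without assuming resolvability (Theorem~\ref{thm:aff}).
\item For large $m$, we identify the unique longest binary code with at most $m^2+1$ parity servers that satisfies the design condition at rate at least $5$ (Corollary~\ref{cor:codes}).
\end{enumerate}

\section{Sums of Random Parity Checks}
Suppose that a sum of many random checks still reveals which checks were added. Then the checks must span a large space. The next lemma makes this precise. Its first assertion is a standard fact about random walks~\cite{KV}.

\begin{lemma}\label{lem:entropy}
Let $\bv_1,\bv_2,\dots$ be independent, identically distributed vectors in a binary space of dimension $r$. Put $Y_t=\bv_1+\dots+\bv_t$ and let $I_t=I(\bv_t;Y_t)$ be the mutual information. Then $I_t$ is nonincreasing and $\sum_tI_t\le r$. If a randomized test accepts $(\bv_t,Y_t)$ with probability $P$ and $(\bv_{t+1},Y_t)$ with probability at most $Q$, then
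\[
I_t\ge P\log(1/Q)-h_2(P).
\]
\end{lemma}
\begin{proof}
We have $I_t=H(Y_t)-H(Y_{t-1})$, so the sum telescopes. By symmetry $I_t=I(\bv_1;Y_t)$, which is nonincreasing by data processing. Finally, $I_t$ is the relative entropy between the laws of the two pairs. Apply data processing to the output of the test.
\end{proof}

Given a design, define a \emph{random check} $B$ as a uniform block with probability $n(w-1)/(w(n-1))$, and as the empty set otherwise. The events $\{x\in B\}$ are then pairwise independent, each with probability $1/(\lambda-1)$. If $\bv=(v_x)$ is the incidence vector of $B$, the signs $(-1)^{v_x}$ have mean
\[
\beta=\frac{\lambda-3}{\lambda-1}.
\]

\begin{theorem}\label{thm:general}
A design with service rate $\lambda>3$ and $n\ge8\lambda$ points has rank
\[
r\ge\frac{\log^2\bigl(n/(8\lambda)\bigr)}{4\log\frac{\lambda-1}{\lambda-3}}.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:entropy} to random checks. Put $\sigma^2=1-\beta^2\ge2/\lambda$ and
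\[
U=\frac1{n\sigma^2\beta^{t-1}}\sum_x(-1)^{Y_t(x)}\bigl((-1)^{v_x}-\beta\bigr).
\]
The mean of $U$ is $1$ if $\bv=\bv_t$ and $0$ if $\bv=\bv_{t+1}$. In both cases the summands are pairwise independent with second moment $\sigma^2$. By Chebyshev's inequality, both error probabilities of the test $U>1/2$ are at most $\alpha=2\lambda\beta^{2-2t}/n$. When $\alpha\le1$ we obtain
\[
I_t\ge(1-\alpha)\log(1/\alpha)-1\ge\log(1/\alpha)-2,
\]
and the final bound is trivial when $\alpha>1$. Thus $I_t\ge M-2(t-1)\log(1/\beta)$, where $M=\log(n/(8\lambda))$. The positive terms of this progression sum to at least $M^2/(4\log(1/\beta))$.
\end{proof}

\begin{remark}\label{rem:sharp}
Fix $q=2^j$. On the $n=q^{2m}$ points of $\F_{q^2}^m$, let $\mathcal C^\perp$ be spanned by the binary affine functions and the traces to $\F_2$ of the Hermitian forms. Its dimension is $jm^2+2jm+1$. The trace of a Hermitian form of rank $i$ is a quadratic function whose alternating form has rank $2ji$. Hence $d^\perp=n(1-2^{-j})/2$~\cite[Ch.~15]{MS}. The affine group preserves the code and is 2-transitive, so the design condition holds. As $m\to\infty$,
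\[
\lambda\to3+\frac2{2^j-1},\qquad n-k=(1+o(1))\frac{\log^2n}{4j}.
\]
This matches Theorem~\ref{thm:general}, including the constant.
\end{remark}

\section{Service Rate Five and Hamada's Conjecture}
At rate $5$, Theorem~\ref{thm:general} falls short of the classical rank by a term of order $\log n$. The next two theorems remove this gap.

\begin{theorem}\label{thm:proj}
Let a design with $n$ points have service rate at least $5$ and rank $r$.
\begin{enumerate}
\item[(a)] As $n\to\infty$, we have $r\ge(\log_4 3n)^2-o(\log n)$.
\item[(b)] There is an absolute constant $m_0$ such that if $m\ge m_0$ and $n\ge\theta_m$, then $r\ge m^2+1$. Equality holds if and only if the design is a multiple of the point--hyperplane design of $\PG(m-1,4)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:aff}
For all sufficiently large $m$, every $2$-$(4^{m-1},4^{m-2},\theta_{m-2})$ design has rank at least $m^2$. Equality holds if and only if it is isomorphic to the point--hyperplane design of $\AG(m-1,4)$.
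\end{theorem}

A $2$-$(\theta_m,\theta_{m-1},\theta_{m-2})$ design has service rate $5+4/(\theta_{m-1}-1)$. Thus Theorem~\ref{thm:proj}(b) contains Hamada's conjecture for these parameters when $m\ge m_0$.

\subsection{A Common Setting}
We argue along a sequence of designs with $n\to\infty$. ``Almost all'' means all but a fraction $o(1)$, and implied constants are absolute. To each design we attach a probability space $(\Omega,\mu)$ and a set $X$ of $N$ \emph{elements}. Each $x\in X$ has a binary function $v_x$ on $\Omega$ and an event $A_x$ of probability $1/4$. The $v_x$ span a space $V$ whose dimension is the rank $r$. Put
\[
g_x=4\cdot1_{A_x}-1,\qquad \nu=\log_4(3N),\qquad \eta=\nu^{-2},
\]
and let $\Gamma$ be the Gram matrix of the $g_x$ in $L^2(\mu)$. We will have $N=n$ for Theorem~\ref{thm:proj} and $N=\theta_m-1$ for Theorem~\ref{thm:aff}. We may therefore assume
\begin{equation}\label{eq:low}
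r\le\nu^2+2,
\end{equation}
since otherwise all the claimed bounds hold strictly.

\textit{Case P (Theorem~\ref{thm:proj}).} A basis of blocks covers all points, so $r\ge n/w\ge(\lambda-1)/2$. Hence $\lambda=O(\log^2n)$. Theorem~\ref{thm:general} and \eqref{eq:low} now give $1/2\le\beta\le1/2+o(1)$. Choose $\gamma=o(1)$ with $(1-2\gamma)\beta=1/2$. Let $X$ be the point set. An outcome $\omega$ consists of a random check $\bv$ and independent \emph{noise bits}, one for each $x$, each equal to $1$ with probability $\gamma$. Let $A_x$ be the event that $v_x$ differs from its noise bit. These events are pairwise independent with probability $1/4$, so $\Gamma=3I$.

\textit{Case A (Theorem~\ref{thm:aff}).} Let $X$ index the $\theta_m-1$ blocks, and let $\Omega$ be the point set with the uniform measure. Let $A_x$ be block $x$, and put $v_x=1_{A_x}$ and $\gamma=0$. Each point lies in $\theta_{m-1}$ blocks. It follows that $\sum_xg_x(\omega)g_x(\omega')$ equals $4(n-1)$ if $\omega=\omega'$ and $-4$ otherwise. Hence every nonzero eigenvalue of $\Gamma$ is $4$.

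In both cases $4I-\Gamma$ is positive semidefinite. Equivalently,
\begin{equation}\label{eq:bessel}
\sum_{x\in X}\bigl(\E[fg_x]\bigr)^2\le4\|f\|^2\qquad(f\in L^2(\mu)).
\end{equation}
The diagonal entries of $4I-\Gamma$ equal $1$. Thus $|\Gamma_{xy}|\le1$ and $\mu(A_x\cap A_y)\le1/8$ for $x\ne y$. The average $\tilde g=N^{-1}\sum_xg_x$ satisfies $\|\tilde g\|^2\le4/N$. For an event $E$ and $\tau>0$, inequality \eqref{eq:bessel} shows that
\begin{equation}\label{eq:split}
|\mu(E\cap A_x)-\mu(E)/4|\le\tau
\end{equation}
for all but $O(\tau^{-2})$ elements $x$.

For a tuple $\bx=(x_1,\dots,x_j)$ with $j\le4$, put $A_{\bx}=\bigcap_iA_{x_i}$ and $T(\bx)=\E\prod_ig_{x_i}$. A nonempty tuple is \emph{light} if $|T(\bx)|\le\eta$, and \emph{heavy} otherwise. By \eqref{eq:bessel}, when all entries but one are fixed, only $O(\eta^{-2})$ choices of the remaining entry give a heavy tuple. If all proper nonempty subtuples of $\bx=(\bx',s)$ are light, expanding the indicators gives
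\begin{equation}\label{eq:expand}
\begin{aligned}
4^j\mu(A_{\bx})&=1+T(\bx)+O(\eta),\\
4^j\mu(A_{\bx'}\setminus A_s)&=3-T(\bx)+O(\eta).
\end{aligned}
\end{equation}
We also use the identity $g_x^2=3+2g_x$.

\subsection{Completions of a Triple}
Fix $\varepsilon=10^{-5}$. A triple is \emph{generic} if it and all its nonempty subtuples are light. For such a triple, $\mu(A_{xyz})=1/64+O(\eta)$, and we put
\[
\Pi(x,y,z)=\{s\in X:\mu(A_{xyz}\setminus A_s)\le\varepsilon\}.
\]
Call $s$ a \emph{completion} of $(x,y,z)$ if all proper nonempty subtuples of $(x,y,z,s)$ are light and $T(x,y,z,s)>3-\varepsilon$. Completions lie in $\Pi$ by \eqref{eq:expand}. In the classical projective design, $\Pi$ is the plane of a triangle, and the completions are its nine points off the three sides.

\begin{lemma}\label{lem:pi}
Generic triples have $|\Pi|=O(1)$. Any property of almost all pairs of elements holds, for almost every triple, for all pairs of distinct elements of $\Pi$. Almost every triple has $|\Pi|\le21$ and at most nine completions.
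\end{lemma}
\begin{proof}
For $s\in\Pi$ we have $\E[1_{A_{xyz}}g_s]\ge3/64-4\varepsilon-o(1)$. The first claim follows from \eqref{eq:bessel}.

For the second, it suffices to show that distinct $s,s'$ both lie in $\Pi$ for only $O(N)$ generic triples. Call $x$ \emph{special} for an event if \eqref{eq:split} fails with $\tau=\varepsilon$. Put $E=A_{ss'}$. If $x$ is not special for $E$ and $y$ is not special for $E\cap A_x$, then
\[
\mu(E\cap A_{xy})\le1/128+2\varepsilon<\mu(A_{xyz})-2\varepsilon.
\]
This is impossible when $s,s'\in\Pi$. Hence either all three entries are special for $E$, or some entry $x$ is not, and the other two are special for $E\cap A_x$. This leaves $O(N)$ triples.

Almost all triples are generic and almost all pairs are light. For almost every triple, the elements of $\Pi$ are therefore pairwise light, and so
\begin{equation}\label{eq:local}
\sum_{s\in\Pi}\bigl(\E[fg_s]\bigr)^2\le(3+o(1))\|f\|^2.
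\end{equation}
Taking $f=1_{A_{xyz}}-\mu(A_{xyz})$ gives $|\Pi|\le189/(3-256\varepsilon)^2+o(1)<22$. The function $f=g_xg_yg_z$ has $\|f\|^2=27+O(\eta)$, so the number of completions is at most $81/(3-\varepsilon)^2+o(1)<10$.
\end{proof}

For uniform $x,y,z$, with $s$ running over their completions, put
\[
\rho_t=\frac19\,\E_{x,y,z}\sum_s\min\Bigl\{1,\frac{1+T(x,y,z,s)}4\Bigr\}^t.
\]
This quantity is nonincreasing in $t$, and it is at most $1+o(1)$.

\subsection{A Fourth-Moment Test}
Let $\omega_1,\dots,\omega_t$ be independent outcomes, and define
\begin{equation}\label{eq:u}
u=\frac1{3N}\sum_xg_x(\omega)\prod_{i=1}^t\bigl(1-g_x(\omega_i)\bigr),\qquad \pi_t=4^{t-\nu}.
\end{equation}

\begin{lemma}\label{lem:moments}
Let $\omega$ be a further independent outcome. Uniformly for $\nu^{1/3}\le t\le\nu-\nu^{1/3}$,
\begin{gather*}
\E u^2=(1+o(1))\pi_t,\qquad \E u^3=o(\pi_t),\\
\E u^4\le(\rho_t+o(1))\pi_t.
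\end{gather*}
\end{lemma}
\begin{proof}
Let $\bx$ be uniform in $X^j$, where $2\le j\le4$. Write $T=T(\bx)$, and write $T_J$ for the value on the subtuple indexed by $J$, with $T_\emptyset=1$. Then
\[
\E u^j=3^{-j}\E_{\bx}[T\Lambda^t],\qquad \Lambda=\sum_J(-1)^{|J|}T_J.
\]
Since $\Lambda=\E\prod_i(1-g_{x_i})$ and $|1-g_x|=2$, we have $|\Lambda|\le16$. By \eqref{eq:bessel}, $\E_{\bx}T_J^2=O(1/N)$ for $J\ne\emptyset$. Also $\E_{\bx}T=\E\tilde g^j=O(1/N)$.

\textbf{Step 1: Tuples with $|\Lambda|\le3$.}
The other tuples have probability $O(1/N)$. The contribution of tuples with $|\Lambda|\le3$ is therefore at most
\[
O(1/N)+t3^t\,\E_{\bx}|T(\Lambda-1)|=O(t3^t/N)=o(\pi_t)
\]
in absolute value. For $j=2$ only diagonal pairs remain, because $|\Gamma_{xy}|\le1$ otherwise. They have $T=3$ and $\Lambda=4$, and contribute exactly $\pi_t$.

\textbf{Step 2: Tuples with two heavy subtuples.}
One of the two subtuples has a position outside the other. Exposing that position last shows that these tuples have probability $O(\eta^{-4}N^{-2})$. They contribute $O(\nu^8\pi_t^2)=o(\pi_t)$.

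\textbf{Step 3: The remaining tuples.}
These have total probability $O(1/N)$, and each has exactly one heavy subtuple $J$. By \eqref{eq:expand},
\[
-1-O(\eta)\le T_J\le3+O(\eta).
\]
Moreover, $\Lambda=1+(-1)^{|J|}T_J+O(\eta)$. Since $|\Lambda|>3$, the size of $J$ is even and $0<\Lambda^t\le(1+o(1))4^t$. If $J$ is proper, then $|T|\le\eta$, and the contribution is $O(\eta\pi_t)$. This settles $j=3$.

For $j=4$, it remains to consider quadruples whose proper nonempty subtuples are light. Those with $T\le3-\varepsilon$ contribute $O((4-\varepsilon/2)^t/N)=o(\pi_t)$. The others are completions. They contribute at most
\[
(1+o(1))\,3^{-4}\cdot3\cdot4^t\cdot9\rho_t/N=(\rho_t+o(1))\pi_t.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:nine}
In both cases $r\ge\nu^2-o(\nu)$. Under \eqref{eq:low}, there is $\delta=o(1/\nu)$ with $\delta\ge\max\{\eta,\gamma\}$ such that almost every triple has exactly nine completions, each with $T\ge3-\delta$.
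\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:entropy} to the vectors $(v_x(\omega_i))_{x\in X}$, with $t$ in the range of Lemma~\ref{lem:moments}. Since $1-g_x=2(-1)^{1_{A_x}}$, a randomized test can compute \eqref{eq:u} from $(\bv,Y_t)$. It adds one fresh noise vector to $\bv$ and $t$ fresh noise vectors to $Y_t$.

First let $\bv=\bv_t$, so that $\omega$ and $\omega_t$ differ only in their noise bits. Then $\E u=-1+O(\gamma)$. We claim that $\operatorname{Var}u=O(\pi_t)$. In Case P the summands of \eqref{eq:u} are pairwise independent, which proves the claim. In Case A, the identity $g_x(1-g_x)=-3-g_x$ gives
\[
\E u^2=\E_{x,y}\bigl[(1+\Gamma_{xy})^{t-1}(1+\Gamma_{xy}/9)\bigr].
\]
Diagonal pairs contribute $O(\pi_t)$. For the others $|\Gamma_{xy}|\le1$, and both $\Gamma_{xy}$ and $\Gamma_{xy}^2$ have mean $O(1/N)$. By Taylor's formula they contribute $1+O(t^22^t/N)$, which again proves the claim.

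Accept when $u$ is within $1/\nu$ of this mean. Then $P=1-O(\nu^2\pi_t)$. On acceptance, $u^2(u-1)^2=4+o(1)$. For $\bv=\bv_{t+1}$, Lemma~\ref{lem:moments} and Markov's inequality therefore allow us to take $Q=(1+\rho_t+o(1))\pi_t/4$. Hence
\[
I_t\ge2(\nu-t)+1+\log\frac2{1+\rho_t}-o(1).
\]
For $t<\nu^{1/3}$ use the monotonicity of $I_t$, and discard $t>\nu-\nu^{1/3}$. These two ranges lose only $O(\nu^{2/3})$, so
\[
r\ge\nu^2-o(\nu)+\sum_{\nu^{1/3}\le t\le\nu-\nu^{1/3}}\log\frac2{1+\rho_t}.
\]
Each term of the sum is at least $-o(1)$. This proves the rank bound.

By \eqref{eq:low} and the monotonicity of $\rho_t$, we must have $\rho_{\lfloor\nu/2\rfloor}=1-o(1)$. By Lemma~\ref{lem:pi}, almost every triple then has nine completions, each contributing $1-o(1)$ to the sum that defines $\rho_{\lfloor\nu/2\rfloor}$. Each therefore has $T\ge3-o(1/\nu)$. For a completion $s$, the independence of its noise bit gives $\mu(A_{xyz}\setminus A_s)\ge\gamma\mu(A_{xyz})$. Thus $\gamma=o(1/\nu)$ by \eqref{eq:expand}, and $\delta$ can be chosen as stated.
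\end{proof}

This proves Theorem~\ref{thm:proj}(a). From now on assume that $m\to\infty$, that $n\ge\theta_m$ and $r\le m^2+1$ in Case P, and that $r\le m^2$ in Case A. Proposition~\ref{prop:nine} gives $\nu=m+o(1)$, so
\[
N=(1+o(1))\theta_m,\qquad\delta=o(1/m).
\]

\section{Recovering the Geometry}
\subsection{Lines and Planes}
We recover lines from intersections, as in the Dembowski--Wagner characterization of projective spaces~\cite{DW}. Here the containments hold only approximately.

Fix a sufficiently large absolute constant $C$. A \emph{line} is a set $L$ of five pairwise light elements whose \emph{core} $K_L=\bigcap_{s\in L}A_s$ satisfies
\[
\mu(K_L)\ge\tfrac1{16}-C\delta,\qquad \mu(K_L\setminus A_s)>\varepsilon/2\quad(s\notin L).
\]
For distinct $x,y\in L$, the core differs from $A_{xy}$ by measure $O(\delta)$. Hence two elements lie on at most one line.

An outcome is \emph{regular} on $L$ if it belongs to exactly one or to all five of its events. The five sets $A_s\setminus K_L$ have measure $3/16+O(\delta)$, and their pairwise intersections have measure $O(\delta)$. Thus the irregular outcomes have measure $O(\delta)$.

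A \emph{plane} is a set of $21$ elements that contains a line through any two of them. It is a projective plane of order four, and so is isomorphic to $\PG(2,4)$. Two distinct lines lie in at most one plane.

\begin{lemma}\label{lem:planes}
Almost every pair lies on a line. Almost every triple consists of noncollinear elements of a plane.
\end{lemma}
\begin{proof}
Call a triple \emph{full} if it has nine completions as in Proposition~\ref{prop:nine} and they are pairwise light. Almost all triples are full. For such a triple, expanding the square gives
\begin{equation}\label{eq:nine}
\Bigl\|g_xg_yg_z-\sum_sg_s\Bigr\|^2=O(\delta),
\end{equation}
where $s$ runs over the completions. The completion relation is symmetric in $z$ and $s$, and every triple has $O(1)$ completions. So for almost every $(x,y,z)$, the nine triples $(x,y,s)$ are full as well. Their $81$ completions $s'$, counted with multiplicity, satisfy $\mu(A_{xyz}\setminus A_{s'})=O(\delta)$.

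Apply \eqref{eq:nine} twice and use $(g_xg_y)^2=9+6(g_x+g_y)+4g_xg_y$. Up to an error $o(1)$ in $L^2$,
\[
(g_x+g_y)g_z=\frac16\Bigl(\sum_{s'}g_{s'}-9g_z-4\sum_sg_s\Bigr).
\]
Write the right side as $\sum_{p\in\Pi}b_pg_p$. Then $\sum_pb_p=(81-9-36)/6=6$. We may assume that $\Pi$ is pairwise light. Taking norms and inner products gives $\sum_pb_p^2=6+o(1)$ and
\begin{equation}\label{eq:coef}
3b_p=T(x,z,p)+T(y,z,p)+o(1).
\end{equation}

A coefficient can be negative only at $z$ or at a completion of $(x,y,z)$, and there \eqref{eq:coef} gives $b_p=o(1)$. Given $(x,z)$, only $O(\eta^{-4})$ elements $y$ admit a $p$ for which both triples in \eqref{eq:coef} are heavy. Excluding these, we get $b_p\le1+o(1)$ from \eqref{eq:expand} for $p\notin\{x,y,z\}$. Also $b_x,b_y=o(1)$. Since $\sum_pb_p(1-b_p)=o(1)$, exactly six coefficients are $1+o(1)$. For each of them, one of the two correlations in \eqref{eq:coef} is $3+o(1)$. By \eqref{eq:local} with $f=g_xg_z$ and $f=g_yg_z$, each alternative occurs at most three times.

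We have found three elements $p$ with $T(x,z,p)=3+o(1)$ and $\mu(A_{xyz}\setminus A_p)=O(\delta)$. Given $(x,z)$, only $O(1)$ elements $p$ have $T(x,z,p)>2$. For almost all $y$, we may therefore apply \eqref{eq:split} with $\tau=\eta$ to each of the events $A_{xz}\setminus A_p$. It follows that our three elements satisfy $\mu(A_{xz}\setminus A_p)=O(\delta)$.

Together with $x$ and $z$, they form a set $L$ with $\mu(K_L)\ge1/16-O(\delta)$. Any $s$ with $\mu(K_L\setminus A_s)\le\varepsilon/2$ lies in $\Pi$. There are at most five such $s$, by \eqref{eq:local} with $f=1_{K_L}-\mu(K_L)$. Hence $L$ is a line, which proves the first claim.

By Lemma~\ref{lem:pi}, for almost every triple all pairs in $\Pi$ lie on lines. A generic triple is not collinear. The five lines joining $z$ to the elements of the line $xy$ cover $21$ elements, whose events contain $A_{xyz}$ up to measure $O(\delta)$. These elements are all of $\Pi$. The events on a line through any two of them also contain $A_{xyz}$ up to measure $O(\delta)$, so that line lies in $\Pi$. Thus $\Pi$ is a plane.
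\end{proof}

\subsection{Coordinates}
\begin{lemma}\label{lem:coord}
There is an injection of a set $X_1\subseteq X$ into $\PG(m-1,4)$ under which almost every projective line is the image of a line.
\end{lemma}
\begin{proof}
Choose $x_0\in X$ such that, for almost all $(x,y)$, the elements $x_0,x,y$ are noncollinear elements of a plane. There are $(1-o(1))N/4$ lines through $x_0$, and almost every pair of them is coplanar. We work on $\Omega_0=\Omega\setminus A_{x_0}$ with the conditional measure. Write $f\approx f'$ if two functions differ on a set of measure $O(\delta)$.

\textbf{Step 1: Labels.}
Take a line $L\ni x_0$ and a bijection $\phi:L\setminus\{x_0\}\to\F_4$. Define $f(\omega)=\phi(s)$ if $\omega$ is regular on $L$ and lies in $A_s$, and $f(\omega)=0$ if $\omega$ is irregular. We call $f$ a \emph{label} of $L$. Each line has $24$ labels.

At outcomes in $\Omega$ that are regular on $L$,
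\[
\sum_{s\in L\setminus\{x_0\}}(-1)^{\Tr\phi(s)}g_s=4(-1)^{\Tr f}1_{\Omega_0}.
\]
Let $c,c'$ be the coefficient vectors on the left for labels $f,f'$ of distinct lines. Their supports are disjoint. The Cauchy--Schwarz inequality for the form $4I-\Gamma$ therefore gives $|c^\top\Gamma c'|\le4+o(1)$. On the other hand,
\[
c^\top\Gamma c'=12\,\E\bigl[(-1)^{\Tr(f+f')}\mid\Omega_0\bigr]+o(1).
\]
So the traces of labels of distinct lines differ on measure at least $1/3-o(1)$. Distinct labels of one line differ on measure at least $1/2-o(1)$. In particular, any two labels differ on measure at least $1/4$.

\textbf{Step 2: A consistent choice of conjugates.}
Choose coordinates in a plane through $x_0$, with $x_0$ represented by $\xi_0\in\F_4^3$. Suppose that $\omega\in\Omega_0$ is regular on all its lines. The elements whose events contain $\omega$ form a subspace that meets every line and misses $x_0$. This subspace is the kernel of a unique linear functional $\ell_\omega$ with $\ell_\omega(\xi_0)=1$.

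For $\xi\notin\F_4\xi_0$, the function $\omega\mapsto\ell_\omega(\xi)$ is, up to $\approx$, a label. We obtain a family of $60$ labels, twelve on each line through $x_0$. Coordinate changes are semilinear, so the $120$ labels of the plane split into two such families, conjugate to each other. Call labels of distinct lines \emph{compatible} if they lie in one family. The sum of compatible labels is $\approx$ a label.

We claim that, for almost all triples of labels, if $f_1$ is compatible with $f_2$ and $f_3$, then $f_2$ is compatible with $f_3$. We may assume that their lines are distinct and pairwise coplanar. By repeated use of \eqref{eq:split}, we may also assume that $(f_1,f_2,f_3)$ takes every value with probability $1/64+o(1)$. Let $f_3^*\in\{f_3,\bar f_3\}$ be compatible with $f_2$.

By Step 1, a given label is the approximate sum of only $O(N)$ pairs. We may thus assume that the labels $f_1+f_2$, $f_1+f_3$ and $f_2+f_3^*$ lie on lines distinct from and coplanar with those of $f_3$, $f_2$ and $f_1$, respectively. Then
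\[
f_1+f_2+f_3',\qquad f_1+f_2'+f_3,\qquad f_1'+f_2+f_3^*
\]
are labels up to $\approx$, for suitable $f_i'\in\{f_i,\bar f_i\}$. They have the same trace, so they belong to one line. Hence they determine one another, and the three corresponding additive maps $\F_4^3\to\F_4$ have the same kernel. For every $b$, this kernel contains $(b,b,0)$ and $(b,0,b)$, and hence $(0,b,b)$. The third map now shows that $f_3^*=f_3$, as claimed.

Fix a label $f_1$ for which the claim holds for almost all $(f_2,f_3)$, and whose line is coplanar with almost all lines through $x_0$. Let $\cS$ be the set of labels compatible with $f_1$. It is closed under nonzero scalars, and $|\cS|=(1+o(1))4^m$. Almost all pairs in $\cS$ are compatible. Since two lines lie in at most one plane, $\cS$ contains a whole family in almost every plane through $x_0$.

\textbf{Step 3: Addition.}
We use the familiar argument that a set nearly closed under addition is close to a group; compare~\cite{Fournier}. Call $f+f'$ \emph{defined} if it is within $C'\delta$ of a member of $\cS$, where the constant $C'$ is large enough to cover compatible pairs. Let $\cS'$ consist of those $f\in\cS$ for which $f+f'$ is defined for all but $\tau|\cS|$ choices of $f'\in\cS$. If $\tau\to0$ slowly enough, then $|\cS'|=(1-o(1))|\cS|$. The set $\cS'$ is closed under nonzero scalars.

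By Step 1, translation by a member of $\cS'$ is injective where it is defined. Let $h$ be a sum of at most four members of $\cS'$. Composing translations shows that for almost every $f\in\cS'$ there is $f'\in\cS'$ with $h\approx f+f'$. In particular, either $h\approx0$, or $h$ is nonzero on measure at least $1/4-o(1)$.

Consequently, differing on measure less than $1/8$ is an equivalence relation on $\cS'+\cS'$. Pointwise operations make its classes into an $\F_4$-vector space $W$, into which $\cS'$ injects. Every class is represented by at least $(1-o(1))|\cS|$ ordered pairs. Thus $|W|=(1+o(1))4^m$, which forces $\dim W=m$.

\textbf{Step 4: The injection.}
Let $X_1$ consist of those $x\ne x_0$ for which the line $x_0x$ has a label in $\cS'$ with $\phi(x)=0$. Such a label is unique up to a scalar. Send $x$ to the projective point of $W$ that it spans. This map is injective by Step 1.

Almost every plane through $x_0$ has a whole family in $\cS'$. For such a plane, sending $\xi$ to the class of $\omega\mapsto\ell_\omega(\xi)$ is an injective linear map $\F_4^3\to W$. It induces our map on the elements other than $x_0$. So every line of that plane that misses $x_0$ is sent onto a projective line. These lines cover almost all pairs of elements, and $N=(1+o(1))\theta_m$. The lemma follows.
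\end{proof}

\subsection{Hyperplanes}
We identify $X_1$ with its image. The next lemma gives errors $o(1/m)$. This precision will let us add $O(m)$ approximations at once.

\begin{lemma}\label{lem:decode}
There are a set $X_2\subseteq X_1$ of size $(1-o(1))\theta_m$ and a map $a:\Omega\to\PG(m-1,4)$ with the following property. Uniformly for $x\in X_2$, both $1_{A_x}$ and $v_x$ differ from $e_x\circ a$ on measure $o(1/m)$.
\end{lemma}
\begin{proof}
Call a projective line \emph{true} if it is the image of a line. Let $\delta_\omega$ be the fraction of projective lines that are true and on which $\omega$ is irregular. Then $\E\delta_\omega=O(\delta)$. Fix a sufficiently small absolute constant $c$. Outside a set of measure $O(\delta)$, we have $\delta_\omega\le c$ and $|\tilde g(\omega)|\le c$. On the exceptional set, choose $a(\omega)$ arbitrarily.

Fix any other $\omega$ and put $D=\{x\in X_1:\omega\in A_x\}$. Define $\psi:\F_4^m\to\{3,-1\}$ to equal $3$ exactly on the vectors representing $D$. If $\xi,\xi'$ span a line that meets $D$ in one or five points, then
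\[
\psi(\xi)\psi(\xi')=\sum_{b\in\F_4^*}\psi(\xi+b\xi').
\]
This holds for all but a fraction $c+o(1)$ of pairs. As in the Fourier analysis of linearity testing~\cite{BCHKS}, multiply by $\psi(\xi)\psi(\xi')$ and average. We use the characters $(-1)^{\Tr\langle\xi,a\rangle}$. Since $\psi$ is invariant under nonzero scalars and $\E\psi=O(c)$, we obtain
\[
\sum_a\hat\psi(a)^3=3+O(c),\qquad\sum_a\hat\psi(a)^2=3+O(c).
\]
So $\hat\psi(a)\ge1-O(c)$ for some $a\ne0$, and the same holds at its nonzero multiples. The three corresponding characters sum to $4e_a-1$. By Parseval's identity, $D$ differs from the hyperplane $a^\perp$ in a fraction $O(c)$ of the points. Put $a(\omega)=a$.

Let $X_1'$ be the set of points through which at least $3/4$ of the projective lines are true. It contains almost all points. Suppose that $x\in X_1'$ lies in $D\triangle a^\perp$. At least half of the lines through $x$ are true and contain no other point of $D\triangle a^\perp$. Each of these meets $D$ in $0$, $2$ or $4$ points, so $\omega$ is irregular on it. Different points $x$ give different lines. Hence
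\[
|X_1'\cap(D\triangle a^\perp)|=O(\delta_\omega N).
\]
Averaging over $\omega$, the mean of $\mu(1_{A_x}\ne e_x\circ a)$ over $X_1'$ is $O(\delta)=o(1/m)$. Markov's inequality supplies $X_2$. Finally, $\mu(v_x\ne1_{A_x})=\gamma\le\delta$.
\end{proof}

\section{Application to Projective and Affine Designs}
\subsection{The Rank Bounds}
Put $\mathcal F=\cH^+$ in Case P and $\mathcal F=\cH$ in Case A. Our standing assumption is that $r\le\dim\mathcal F$.

\begin{proposition}\label{prop:iso}
There is a linear isomorphism $\Phi:\mathcal F\to V$ such that, uniformly in $F$, the function $\Phi(F)$ differs from $F\circ a$ on measure $o(1)$. Moreover, the functions $F\circ a$ for distinct $F\in\mathcal F$ differ on measure bounded away from zero.
\end{proposition}
\begin{proof}
Some projective line lies in $X_2$, and every point is on a line whose other four points lie in $X_2$. The five functions $e_\xi$ on a line sum to $1$. By Lemma~\ref{lem:herm}, every $F\in\cH^+$ is therefore a sum of $O(m)$ functions $e_x$ with $x\in X_2$. Fix one such sum, and let $\Phi(F)$ be the corresponding sum of the $v_x$. Lemma~\ref{lem:decode} gives the approximation.

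Suppose that $F\circ a$ vanishes outside measure $o(1)$, and let $Z$ be the projective zero set of $F$. Consider the space of functions $f\circ a$, where $f$ is real and supported on $Z$. Its dimension is at most $|Z|$, and each $g_x$ with $x\in X_2$ is within $o(1)$ of it in $L^2$. Sum the squared inner products of these $g_x$ with an orthonormal basis of the space. This gives
\[
(3-o(1))\theta_m\le\|\Gamma\|\,|Z|,
\]
where $\|\Gamma\|$ is the largest eigenvalue of $\Gamma$. In Case P the set $Z$ has density $1-o(1)$, while a nonzero member of $\cH^+$ vanishes on density at most $3/4+o(1)$. In Case A it has density at least $3/4-o(1)$, while a nonzero member of $\cH$ vanishes on density at most $5/8$. So $F=0$ whenever $F\in\mathcal F$, which proves the last assertion.

It follows that $\Phi$ is injective on $\mathcal F$. Since $r\le\dim\mathcal F$, it is bijective. If $\Phi(F)+\Phi(F')=\Phi(F'')$, the last assertion forces $F''=F+F'$. Thus $\Phi$ is linear.
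\end{proof}

This proves the rank bounds in Theorems~\ref{thm:proj}(b) and~\ref{thm:aff}. The classical designs attain them, so it remains to show that no others do. We use the following observation. A linear functional on $\cH$ is a sum of evaluations. Its value at $\langle\xi,\cdot\rangle^3$ is therefore a Hermitian form in $\xi$.

\subsection{Projective Designs}
\begin{proof}[Proof of uniqueness in Theorem~\ref{thm:proj}(b)]
By Proposition~\ref{prop:iso} and Lemma~\ref{lem:decode}, $\Phi(e_x)=v_x$ for $x\in X_2$. Members of $V$ do not depend on the noise, so they can be evaluated at a block $B$. The function $\xi\mapsto\Phi(e_\xi)(B)$ lies in $\cH^+$ and agrees with the indicator of $B$ on $X_2$. Its support has density $w/n+o(1)=1/4+o(1)$. By Lemma~\ref{lem:herm}, it is the indicator of a hyperplane $a_B^\perp$. Since the $e_\xi$ span $\cH^+$,
\[
\Phi(F)(B)=F(a_B)\qquad\text{for all }F\in\cH^+.
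\]

The map $\Phi$ is onto, so the projective point $a_B$ determines $B$. There are thus at most $\theta_m\le n$ distinct blocks. Mann's inequality forces $n=\theta_m$, and it shows that every projective point occurs equally often as $a_B$. For each point $x$ of the design, the support of $\Phi^{-1}(v_x)$ now has density $w/n=1/4+o(1)$. It is therefore a hyperplane. Distinct points give distinct hyperplanes, so all $\theta_m$ hyperplanes occur. By projective duality, the design is a multiple of the classical one.
\end{proof}

\subsection{Affine Designs}
\begin{proof}[Proof of uniqueness in Theorem~\ref{thm:aff}]
Each point lies in an odd number of blocks, so $1\in V$. Write $1+v_x=\Phi(F_x)$ with $F_x\in\cH$. For $x\in X_2$, Proposition~\ref{prop:iso} and Lemma~\ref{lem:decode} give $F_x=\langle x,\cdot\rangle^3$.

Every point $\omega$ misses $3/4$ of the blocks. The form $\xi\mapsto\Phi(\langle\xi,\cdot\rangle^3)(\omega)$ therefore has support of density $3/4+o(1)$. Hence it has rank one and equals $\langle\xi,a_\omega\rangle^3$ for some $a_\omega\ne0$. By linearity, $\Phi(F)(\omega)=F(a_\omega)$ for all $F\in\cH$.

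Blocks separate points, so we may identify the point set with a set $R$ of $4^{m-1}$ points of $\PG(m-1,4)$. Block $x$ is the zero set of $F_x$ in $R$. No nonzero Hermitian form vanishes on $R$, since $\Phi$ is injective. The forms $F_x$ are distinct, since $\mu(A_x\cap A_y)\le1/8$ excludes repeated blocks.

Each $F_x$ equals $1$ at $3\cdot4^{m-2}$ points of $R$, and these represent a fraction $9/16$ of all vectors. By Lemma~\ref{lem:herm}, either $F_x$ has rank one, or it has rank three and its whole support lies in $R$. Call a block of the second kind \emph{exceptional}. The symmetric difference of two exceptional blocks is the support of a nonzero Hermitian form. It has at least $2\cdot4^{m-2}$ points, so exceptional blocks are pairwise disjoint.

Every point of $R$ lies in $\theta_{m-1}$ blocks and in $\theta_{m-1}$ hyperplanes. Every pair lies in $\theta_{m-2}$ of each. Cancel the blocks of rank one against their hyperplanes, and call the remaining hyperplanes \emph{unused}. Then each point and each pair of $R$ lies in equally many exceptional blocks and unused hyperplanes.

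Suppose that an exceptional block $B$ exists, and take $p\in B$. Exactly one unused hyperplane $H$ contains $p$. The counts for pairs through $p$ give $B=R\cap H$. A form of rank three then agrees on $R$ with a form of rank one, which is impossible. So all $\theta_m-1$ blocks are hyperplane sections, and the single unused hyperplane misses $R$. Since $|R|=4^{m-1}$, the set $R$ is its complement, and the design is the classical affine one.
\end{proof}

\subsection{Storage Codes}
\begin{corollary}\label{cor:codes}
Let $m\ge m_0$. Suppose that a systematic binary code satisfies the design condition, serves each object at rate $\lambda_\ell^{\max}\ge5$, and has at most $m^2+1$ parity servers. Then its length is at most $(4^m-1)/3$. Equality holds exactly when its dual is $\cH^+$, up to a permutation of the servers.
\end{corollary}
\begin{proof}
If $n\ge\theta_m$, Theorem~\ref{thm:proj}(b) identifies the design. Its blocks span a space of dimension $m^2+1$, which must be the whole dual code. Conversely, the minimum-weight words of $\cH^+$ are the hyperplanes, and their design has service rate greater than $5$.
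\end{proof}

\section{Conclusion}
Under the design condition, the redundancy of a binary code rises from order $\log n$ at service rate $3$ to at least order $\log^2n$ at any fixed higher rate. At rate $5$ and in large dimension, the quaternary projective geometry codes are uniquely extremal, and Hamada's conjecture holds for both projective and affine hyperplanes. We have not computed the dimension threshold, and the examples in $\AG(3,4)$ show that affine uniqueness needs one. We also leave open the order of the redundancy at fixed rates above $5$. Reed--Muller codes reach rates above $1+2^s$ with $O(\log^sn)$ parity servers, whereas our lower bound remains quadratic in $\log n$.

\end{document}
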